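\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{On existence and uniqueness of equilibria in a dividend problem with convex penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equilibrium dividend strategies with bounded rate when a penalty depends on the time of ruin. Strini and Thonhauser constructed a threshold equilibrium for a Brownian surplus, exponential discounting and an exponential penalty. We prove that a threshold equilibrium exists for every nonincreasing integrable discount function and every convex nonincreasing Lipschitz penalty. The surplus may be any uniformly elliptic diffusion with bounded Lipschitz coefficients and nonincreasing drift, and no non-convex penalty has this property. For constant coefficients and completely monotone discounting, the threshold is the only equilibrium among all measurable stationary controls. For state-dependent coefficients and exponential preferences, this uniqueness holds if the penalty is discounted at least as fast as the dividends, and can fail if it is discounted more slowly. In the original model, under an explicit parameter condition, we also exclude time-dependent equilibria.
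\end{abstract}

\section{Introduction}
In the standard diffusion models, expected discounted dividends are maximized by a barrier strategy, or by a threshold strategy if the payout rate is bounded, see \citet{SLG} and \citet{AT}. This criterion values survival only through future dividends. For this reason \citet{TA} added a term depending on the time of ruin, and \citet{HJ} and \citet{JMPY} related such a term to a constraint on the Laplace transform of the ruin time. These problems are time-consistent because both terms carry the same discount rate.

\citet{ST} allow a rate $\delta$ for the dividends and another rate $\beta$ for the penalty, so that the ruin probability appears for $\beta=0$. They look for equilibria in the sense of \citet{BKM}. Their main result (Theorem~3 with Proposition~1) is that for a Brownian motion with drift an explicit threshold strategy is an equilibrium. The proof verifies an ansatz built from exponential functions. It does not tell whether other equilibria exist, and it does not apply to state-dependent coefficients or other preferences.

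Related results for bounded rates also rest on explicit formulas. For a Brownian surplus without penalty, \citet{ZWW} find threshold equilibria for finite mixtures of exponential discount functions and, under further restrictions, for $(1+ct)e^{-\delta t}$. \citet{HZ} add capital injections and solve the case of two exponentials. For unbounded rates, \citet{ZSY} treat a linear diffusion under stochastic quasi-hyperbolic discounting. \citet{Cao} prove existence, and uniqueness within the class of barriers, for certain aggregations of discount rates, and \citet{Chen} obtain a barrier equilibrium for two regimes and two discount rates. We are not aware of a result for the problem of \citet{ST} which excludes equilibria of a different shape.

In this paper we obtain the following results, under the standing assumptions of Subsections~\ref{sec:model} and~\ref{sec:reward}.
\begin{itemize}
\item A threshold equilibrium exists for every discount function, every convex penalty and every volatility, provided the drift is nonincreasing. The drift may grow at rate $k$ if the preferences decay at rate $k$ in a sense made precise below (Theorem~\ref{thm:exist}). Every non-convex penalty fails to admit a threshold equilibrium for some constant coefficients (Proposition~\ref{prop:convex}).
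\item For constant coefficients and a convex penalty there is exactly one threshold equilibrium. If the discount function is a mixture of exponentials, or if the maximal rate does not exceed the drift, there is no other measurable stationary equilibrium (Theorem~\ref{thm:unique}). This covers all parameters in the theorem of \citet{ST}.
\item For the reward of \citet{ST} and state-dependent coefficients with $\mu'\le\delta\le\beta$, the stationary equilibrium is unique. Whenever $0<\beta<\delta$, there is a model with at least three threshold equilibria (Theorem~\ref{thm:state}).
\item For that reward with $\beta>0$ and constant coefficients, uniqueness extends to time-dependent controls under the explicit condition \eqref{eq:small}, which does not involve the weight of the penalty (Theorem~\ref{thm:time}).
\end{itemize}
Instead of an ansatz, we use a differential equation which the reward of every stationary control satisfies. Monotonicity of its right-hand side yields existence. Uniqueness is harder, because this monotonicity can be lost when dividends are paid on several bands. We overcome this by comparing the lowest and the highest switching point.

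\subsection{Specification of the model}\label{sec:model}
Let $\mu,\sigma:\R\to\R$ be bounded and Lipschitz continuous with $\inf\sigma>0$, and put $a=\sigma^2/2$. Fix a maximal dividend rate $L>0$. The set $\Theta$ of admissible controls consists of all Borel maps $l:[0,\infty)^2\to[0,L]$. We write $\Theta_0$ for the \emph{stationary} ones, which do not depend on time. For $l\in\Theta$ the surplus follows
\[
dX_s=\big(\mu(X_s)-l(s,X_s)\big)\,ds+\sigma(X_s)\,dW_s,\qquad X_t=x\ge0,
\]
and is stopped at the ruin time $\tau=\inf\{s\ge t:X_s=0\}$. By \citet{Zv} there is a unique strong solution. Expectations are written $\E^l_{t,x}$, and we drop $t=0$ and, where it is clear, $l$. Controls which agree almost everywhere generate the same process and are identified. The threshold control at level $b\ge0$ is $l_b=L1_{[b,\infty)}$.

For $l\in\Theta_0$, $r>0$ and bounded Borel $z$ we set
\begin{gather*}
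\A^lw=aw''+(\mu-l)w',\qquad m_l(x)=\exp\int_0^x\frac{\mu-l}{a}\,dy,\\
P_sz(x)=\E^l_x[z(X_s);s<\tau],\qquad R_rz=\int_0^\infty e^{-rs}P_sz\,ds.
\end{gather*}
The following standard facts are used throughout.
\begin{itemize}
\item[(F1)] It\^o's formula holds for functions in $W^{2,\infty}=W^{2,\infty}(0,\infty)$, and for functions of $(t,x)$ which are locally in $W^{1,2}_p$, $p>3$, see \citet[Section~2.10]{Kr}.
\item[(F2)] By Girsanov's theorem and Pinsker's inequality, the laws of $X$ on $[t,t+T]$ under $l$ and $l'$ have total variation distance at most
\[
C\Big(\E^l_{t,x}\int_t^{(t+T)\wedge\tau}|l-l'|^2(s,X_s)\,ds\Big)^{1/2}\le CL\sqrt T.
\]
With $\Sigma(x)=\int_0^xdy/\sigma(y)$, the process $\Sigma(X)$ is a Brownian motion with bounded drift up to ruin. Hence its law on $[t,t+T]$ is equivalent to that of a Brownian motion stopped at zero, and within $C\sqrt T$ of it. In particular, for $x>0$ the ruin time charges every subset of $(t,\infty)$ of positive Lebesgue measure.
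\item[(F3)] For $l\in\Theta_0$, the function $R_rz$ is the solution $w\in W^{2,\infty}$ of $rw-\A^lw=z$, $w(0)=0$. By interpolation, $\|w\|_{W^{2,\infty}}\le C(\|w\|_\infty+\|\A^lw\|_\infty)$ with $C$ independent of $l$. By pathwise uniqueness, solutions driven by the same $W$ from ordered initial points stay ordered.
\end{itemize}

\subsection{Generalization of the reward}\label{sec:reward}
A \emph{discount function} is a nonincreasing, right-continuous, integrable $h:[0,\infty)\to[0,1]$ with $h(0)=1$. Thus $\nu=-dh$ is a probability measure on $(0,\infty)$. A \emph{penalty} is a nonincreasing Lipschitz function $\phi:[0,\infty)\to[0,\infty)$. We denote by $\psi\ge0$ a bounded Borel version of $-\phi'$, chosen right-continuous if $\phi$ is convex. The reward is
\[
J(t,x,l)=\phi(0)+\E^l_{t,x}\Big[\int_t^\tau h(s-t)\,l(s,X_s)\,ds-\phi(\tau-t)1_{\{\tau<\infty\}}\Big].
\]
The constant $\phi(0)$ makes $J$ vanish at $x=0$. Equivalently,
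\begin{equation}\label{eq:running}
J(t,x,l)=\E^l_{t,x}\Big[\int_t^\tau\big(h(s-t)\,l(s,X_s)+\psi(s-t)\big)\,ds+\phi(\infty)1_{\{\tau=\infty\}}\Big],
\end{equation}
so that $0\le J\le M:=\phi(0)+L\int_0^\infty h$. Up to an additive constant, the reward of \citet{ST} with multiplier $\lambda=-\kappa$ is the special case
\begin{equation}\label{eq:exp}
h(t)=e^{-\delta t},\qquad\phi(t)=\kappa e^{-\beta t},\qquad\delta>0,\quad\beta,\kappa\ge0.
\end{equation}
For $k\ge0$ we consider the following condition.
\begin{itemize}
\item[$(C_k)$] The functions $\mu(x)-kx$, $\;e^{kt}h(t)$ and $\psi-k\phi$ are nonincreasing, and $\psi-k\phi\ge0$.
\end{itemize}

\begin{remark}
Condition $(C_0)$ says that $\mu$ is nonincreasing and $\phi$ is convex. It does not restrict $h$ or $\sigma$. For \eqref{eq:exp}, condition $(C_k)$ holds with $k=\min(\beta,\delta)$ as soon as $\mu'\le k$. If $\beta=\delta$, this is the drift condition of \citet{SLG}.
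\end{remark}

\section{Equilibrium controls and their value functions}
We use the equilibrium concept of \citet{BKM} and \citet{ST}.

\begin{definition}\label{def:eq}
For $l,l'\in\Theta$, $t\ge0$ and $\varepsilon>0$, let $l^\varepsilon$ equal $l'$ at times in $[t,t+\varepsilon)$ and $l$ afterwards. We call $l$ an equilibrium if for all $l'\in\Theta$ and all $(t,x)$
\[
\liminf_{\varepsilon\downarrow0}\frac{J(t,x,l)-J(t,x,l^\varepsilon)}{\varepsilon}\ge0.
\]
\end{definition}

Thus a stationary equilibrium is also tested against time-dependent deviations. For $l\in\Theta_0$ we write $V=J(0,\cdot,l)=u+v$, where
\[
u=\int_0^\infty h(s)P_sl\,ds,\qquad v(x)=\phi(0)-\E_x[\phi(\tau);\tau<\infty].
\]
By (F3), $v$ is nondecreasing. We further put
\[
\rho(x)=\E_x[\psi(\tau);\tau<\infty],\qquad F=\int_{(0,\infty)}P_sl\,\nu(ds)-\rho.
\]
The next lemma is a stationary form of the nonlocal equation known from non-exponential discounting, cf.\ \citet{EP} and \citet[eq.~(19)]{HZ}. We need it for arbitrary controls and without smoothness assumptions.

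\begin{lemma}\label{lem:ode}
For $l\in\Theta_0$, the functions $u$ and $v$ belong to $W^{2,\infty}$, with norms bounded uniformly in $l$. Almost everywhere, $\A^lv=-\rho$ and $\A^lV+l=F$. With $Y=V'-1$ and $H=F-\mu$ the latter equation reads
\begin{equation}\label{eq:Y}
aY'+(\mu-l)Y=H,\qquad\text{that is,}\qquad(m_lY)'=\frac{m_l}{a}H.
\end{equation}
\end{lemma}

\begin{proof}
The semigroup property and Fubini's theorem give
\[
u-P_tu=\int_0^\infty\big(h(s)-h(s-t)1_{\{s>t\}}\big)P_sl\,ds=\int_0^tP_r\Big(l-\int P_sl\,\nu(ds)\Big)dr.
\]
The Markov property gives
\begin{align*}
(v-P_tv)(x)&=\E_x\big[\phi((\tau-t)^+)-\phi(\tau);\tau<\infty\big]\\
&=\E_x\Big[\int_0^{t\wedge\tau}\psi(\tau-r)\,dr;\tau<\infty\Big]=\int_0^tP_r\rho(x)\,dr.
\end{align*}
Both identities have the form $w-P_tw=\int_0^tP_rz\,dr$ with $w$ and $z$ bounded uniformly in $l$. Integration against $e^{-t}dt$ yields $w=R_1(w+z)$. By (F3), $w\in W^{2,\infty}$ with a uniform bound, and $\A^lw=-z$.
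\end{proof}

\section{Verification theorem and its converse}
Necessary conditions for equilibria are known under regularity assumptions, see \citet{Li} and \citet{HeJ}. For uniqueness we need a version for merely measurable controls.

\begin{theorem}\label{thm:ver}
A control $l\in\Theta_0$ is an equilibrium if and only if
\begin{equation}\label{eq:bang}
l=0\ \text{ a.e.\ on }\{V'>1\}\qquad\text{and}\qquad l=L\ \text{ a.e.\ on }\{V'<1\}.
\end{equation}
\end{theorem}

\begin{proof}
After a time shift we may take $t=0$. Let $\zeta=\varepsilon\wedge\tau$ and
\[
V^r(y)=\phi(0)+\E^l_y\Big[\int_0^\tau h(r+s)\,l(X_s)\,ds-\phi(r+\tau)1_{\{\tau<\infty\}}\Big].
\]
Since $\int_0^\infty(h(s)-h(r+s))\,ds\le r$, we have $|V^r-V|\le(L+\|\psi\|_\infty)r$. By the Markov property,
\[
J(0,x,l^\varepsilon)=\E^{l'}_x\Big[\int_0^\zeta h(s)\,l'(s,X_s)\,ds+V^\zeta(X_\zeta)\Big].
\]
It\^o's formula for $V$ and Lemma~\ref{lem:ode} now show that
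\[
J(0,x,l^\varepsilon)-V(x)=\E^{l'}_x\Big[\int_0^\zeta(l'-l)(1-V')(s,X_s)\,ds+\int_0^\zeta(h(s)-1)\,l'(s,X_s)\,ds+\Xi\Big],
\]
where $\Xi=\int_0^\zeta F(X_s)\,ds+V^\zeta(X_\zeta)-V(X_\zeta)$. The second integral is $o(\varepsilon)$ because $h(0+)=1$. Choosing $l'=l$ therefore gives $\E^l_x\Xi=o(\varepsilon)$. Moreover, $\Xi$ is a functional of the path on $[0,\varepsilon]$ which is bounded by $C\varepsilon$ and does not involve $l'$. Hence $\E^{l'}_x\Xi-\E^l_x\Xi=O(\varepsilon^{3/2})$ by (F2), and
\begin{equation}\label{eq:first}
J(0,x,l^\varepsilon)-V(x)=\E^{l'}_x\int_0^\zeta(l'-l)(1-V')(s,X_s)\,ds+o(\varepsilon).
\end{equation}
Under \eqref{eq:bang} the integrand is nonpositive, so $l$ is an equilibrium.

Conversely, let $l$ be an equilibrium and take $l'=L1_{\{V'<1\}}$. Then $z=(l'-l)(1-V')$ is bounded and nonnegative, and by \eqref{eq:first}
\begin{equation}\label{eq:zero}
\frac1\varepsilon\,\E^{l'}_{t,x}\int_t^{(t+\varepsilon)\wedge\tau}z(s,X_s)\,ds\longrightarrow0\qquad\text{for all }t\ge0,\ x>0.
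\end{equation}
Extend $z$ by zero. By (F2), replacing $\Sigma(X)$ by an unstopped Brownian motion and dropping $\tau$ changes the left-hand side by $o(1)$. The resulting expression is the convolution of $z(\cdot,\Sigma^{-1}(\cdot))$ with an approximate identity on $\R^2$. It converges to that function in $L^1_{loc}$. Thus $z=0$ a.e., which is \eqref{eq:bang}.
\end{proof}

\section{Construction of threshold equilibria}
The following lemma replaces the explicit concavity calculations of \citet{ZWW} and \citet{ST}. The control in it need not be an equilibrium.

\begin{lemma}\label{lem:cross}
Let $l\in\Theta_0$ and assume one of the following:
\begin{itemize}
\item[(i)] $(C_k)$ holds and $l$ is nondecreasing;
\item[(ii)] $(C_k)$ holds and $h(t)=e^{-kt}$;
\item[(iii)] $\mu\ge L$ on $[0,\infty)$.
\end{itemize}
Then there is $x^*\in[0,M]$ such that $V'>1$ on $[0,x^*)$ and $V'<1$ on $(x^*,\infty)$.
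\end{lemma}

\begin{proof}
We claim that $m_lY$ is strictly decreasing near each of its zeros. In case (iii) we have $P_s1<1$ for $s>0$, so $F<L\le\mu$, and the claim follows from \eqref{eq:Y}.

In cases (i) and (ii) we write
\[
(F-kV)(x)=\int P_sl(x)\,\big(\nu(ds)-kh(s)\,ds\big)-\E_x[(\psi-k\phi)(\tau);\tau<\infty]-k\phi(0).
\]
The measure in the first term is nonnegative by $(C_k)$, and it vanishes in case (ii). In case (i), $P_sl$ is nondecreasing by (F3). The expectation in the second term is nonincreasing in $x$ by $(C_k)$ and (F3). Hence
\[
H=N+k(V-x),\qquad\text{where }N=(F-kV)+(kx-\mu)\text{ is nondecreasing.}
\]
We replace $N$ by its right-continuous version, which does not affect \eqref{eq:Y}. Then $H$ is upper semicontinuous, and $H(y)\ge H(x)+k\int_x^yY$ for $y\ge x$.

Suppose that $Y(x)=0$ and $H(x)\ge0$. By \eqref{eq:Y},
\[
m_l(y)Y(y)\ge-k\int_x^y\frac{m_l(\xi)}{a(\xi)}\int_x^\xi Y^-(\eta)\,d\eta\,d\xi,\qquad y\ge x.
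\]
Gronwall's lemma gives $Y^-=0$ on $[x,\infty)$. Then $V'\ge1$ there, which is impossible for a bounded $V$. So $H<0$ at, and hence near, each zero of $Y$. This proves the claim.

Consequently $Y$ has at most one zero, and is positive to its left and negative to its right. If there is no zero, then $Y<0$ because $V$ is bounded, and we take $x^*=0$. Finally, $x^*\le V(x^*)\le M$.
\end{proof}

Let $V_b$ be the reward of $l_b$ and define
\[
G(b)=V_b'(b)-1,\qquad b\ge0.
\]
For constant coefficients and \eqref{eq:exp}, this is the function $G$ of \citet{ST}.

\begin{theorem}\label{thm:exist}
Assume that $(C_k)$ holds for some $k\ge0$, or that $\mu\ge L$. Then $G$ is continuous and is negative on $(M,\infty)$. The control $l_b$ is an equilibrium if and only if
\begin{equation}\label{eq:root}
G(b)=0,\qquad\text{or}\qquad b=0\ \text{ and }\ G(0)\le0.
\end{equation}
In particular, there is a threshold equilibrium $l_{b^*}$ with $b^*\in[0,M]$.
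\end{theorem}

\begin{proof}
Lemma~\ref{lem:cross} applies to $l_b$ and yields a point $x^*(b)\le M$. Hence $G(b)<0$ for $b>M$. By Theorem~\ref{thm:ver}, $l_b$ is an equilibrium exactly if $x^*(b)=b$, and this is \eqref{eq:root}.

To prove continuity, let $b'\to b$. Then $\E^{l_b}_x\int_0^{T\wedge\tau}|l_b-l_{b'}|(X_s)\,ds\to0$ for each $T$. By (F2), the laws of $X$ on $[0,T]$ converge in total variation. As $h$ and $\psi$ are integrable, the expectation of the integral in \eqref{eq:running} converges. The survival probability under $l_b$ is $\int_0^xm_{l_b}^{-1}\big/\int_0^\infty m_{l_b}^{-1}$, read as $0$ if the denominator is infinite. It converges too, since $m_{l_{b'}}/m_{l_b}\to1$ uniformly. Thus $V_{b'}\to V_b$ pointwise. The uniform bound of Lemma~\ref{lem:ode} upgrades this to locally uniform convergence of the derivatives. So $G$ is continuous, and the intermediate value theorem provides a solution of \eqref{eq:root}.
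\end{proof}

\begin{remark}
Theorem~\ref{thm:exist} covers, for instance, hyperbolic discounting $(1+ct)^{-p}$ with $p>1$ and a rolling horizon $h=1_{[0,T)}$. It also covers the discount function $(1+ct)e^{-\delta t}$ of \citet{ZWW} in the whole range $0\le c\le\delta$.
\end{remark}

\section{Uniqueness of the equilibrium}
\subsection{The case of constant coefficients}
In this subsection $\mu\in\R$ and $\sigma>0$ are constant. We first compare different thresholds.

\begin{lemma}\label{lem:G}
If $\phi$ is convex, then $G$ is strictly decreasing.
\end{lemma}

\begin{proof}
Let $b\ge0$ and $\xi>0$. Until it reaches $\xi$, the surplus under $l_{b+\xi}$ started at $x+\xi$ is a translate of the surplus under $l_b$ started at $x$. By \eqref{eq:running} and the strong Markov property,
\begin{equation}\label{eq:shift}
V_{b+\xi}(x+\xi)-V_b(x)=\E^{l_b}_x[\chi(\tau);\tau<\infty],
\end{equation}
where
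\[
\chi(r)=\E^{l_{b+\xi}}_\xi\Big[\int_0^\tau\big(h(r+s)\,l_{b+\xi}(X_s)+\psi(r+s)\big)\,ds+\phi(\infty)1_{\{\tau=\infty\}}\Big].
\]
Since $h$ and $\psi$ are nonincreasing, $\chi$ is nonincreasing and Lipschitz with constant $L+\psi(0)$. So $\chi$ is itself a penalty. It is not constant, because the expected discounted dividends from $\xi$ are positive.

Apply Lemma~\ref{lem:ode} to $\tilde v(x)=\chi(0)-\E^{l_b}_x[\chi(\tau);\tau<\infty]$. Together with (F2) it gives $\A^{l_b}\tilde v<0$ a.e., so $m_{l_b}\tilde v'$ is strictly decreasing. Being nonnegative on $[0,\infty)$, it is positive everywhere. Differentiating \eqref{eq:shift} at $x=b$ yields $G(b+\xi)-G(b)=-\tilde v'(b)<0$.
\end{proof}

For $r>0$ let $\theta_+(r)>0>\theta_-(r)$ be the roots of $a\theta^2+\mu\theta=r$, and let $n(r)$ be the positive root of $an^2+(L-\mu)n=r$.

Under a control with several payout bands, the discounted dividends need not increase with the initial surplus. Part (b) of the next lemma is the comparison which survives.

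\begin{lemma}\label{lem:bands}
Let $l\in\Theta_0$, $r>0$ and $w=R_rl$.
\begin{itemize}
\item[(a)] We have $\limsup_{x\to\infty}w'(x)<1$.
\item[(b)] Let $0\le x_0<x_1$, and suppose that $l=0$ a.e.\ on $(0,x_0)$ and $l=L$ a.e.\ on $(x_1,\infty)$. Then $w(x_0+y)<w(x_1+y)$ for all $y\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $w$ is the reward for $h(t)=e^{-rt}$ and $\phi=0$. By Lemma~\ref{lem:cross}(ii) with $k=r$, the function $Y=w'-1$ is positive on some $[0,x^*)$ and negative on $(x^*,\infty)$. It satisfies \eqref{eq:Y} with $H=rw-\mu$.

(a) Suppose that $Y(y_j)\to0$ along a sequence $y_j\to\infty$. As $Y$ is Lipschitz, there is $\eta>0$ such that $H'=rw'\ge r/2$ on $[y_j-\eta,y_j+\eta]$ for large $j$. If $H(y_j)\ge0$, then \eqref{eq:Y} gives
\[
(m_lY)(y_j+\eta)\ge m_l(y_j)\big(Y(y_j)+c\big)
\]
with $c>0$ independent of $j$. If $H(y_j)\le0$, the same bound holds for $(m_lY)(y_j-\eta)$. For large $j$ this contradicts $Y<0$ on $(x^*,\infty)$.

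(b) We drop the argument $r$ of $\theta_\pm$ and $n$. Since $w$ is bounded and $w<L/r$,
\begin{equation}\label{eq:tail}
w(x_1+y)=\frac Lr-\Big(\frac Lr-w(x_1)\Big)e^{-ny},\qquad y\ge0,
\end{equation}
and this is strictly increasing in $y$. Put $I=w'-\theta_+w$. Then
\[
a(I'-\theta_-I)=aw''+\mu w'-rw=lY.
\]
So $e^{-\theta_-x}I(x)$ is nondecreasing on $[0,x^*]$ and nonincreasing afterwards. Also $I(0)=w'(0)\ge0$.

If $I(x_1)\ge0$, it follows that $I\ge0$ on $[0,x_1]$. Then $w'\ge\theta_+w>0$ on $(0,x_1]$. Hence $w$ is strictly increasing on $[0,\infty)$, and we are done.

If $I(x_1)<0$, then \eqref{eq:tail} gives $w(x_1)>U_0:=\frac Lr\,\frac{n}{n+\theta_+}$. Define the $C^1$ function
\[
U(y)=\begin{cases}U_0e^{\theta_+y},&y\le0,\\[2pt] \frac Lr-\big(\frac Lr-U_0\big)e^{-ny},&y\ge0.\end{cases}
\]
By \eqref{eq:tail}, $w(x_1+y)>U(y)$ for $y\ge0$. Furthermore, for $y\ge0$,
\[
U'(y)\le U'(0)=\frac{L}{r/n+r/\theta_+}=\frac{L}{L+a(n+\theta_+)}<1,
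\]
an inequality which goes back to \citet[Lemma~2.1]{AT}. Therefore $\tilde U=U(\cdot-x_0)$ satisfies $\tilde U(0)\ge0$ and
\[
\A^l\tilde U-r\tilde U+l=(L-l)(\tilde U'-1)1_{(x_0,\infty)}\le0\quad\text{a.e.}
\]
It\^o's formula gives $w\le\tilde U$. Thus $w(x_0+y)\le U(y)<w(x_1+y)$.
\end{proof}

A discount function is completely monotone if $h(t)=\int e^{-rt}\pi(dr)$ for a probability measure $\pi$ on $(0,\infty)$. These are the weighted discount functions of \citet{EWZ}. Integrability of $h$ means $\int r^{-1}\pi(dr)<\infty$.

\begin{theorem}\label{thm:unique}
Let $\mu$ and $\sigma$ be constant and let $\phi$ be convex. For every discount function there is exactly one $b^*\ge0$ such that $l_{b^*}$ is an equilibrium. If $h$ is completely monotone, or if $L\le\mu$, then $l_{b^*}$ is the only equilibrium in $\Theta_0$.
\end{theorem}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:exist} and Lemma~\ref{lem:G}. It remains to show that an equilibrium $l\in\Theta_0$ is a threshold control. For $L\le\mu$ this follows from Lemma~\ref{lem:cross}(iii) and Theorem~\ref{thm:ver}.

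So let $L>\mu$ and let $h$ be completely monotone. Then
\begin{equation}\label{eq:mix}
V=\int R_rl\,\pi(dr)+v,\qquad H=\int rR_rl\,\pi(dr)-\rho-\mu.
\end{equation}
By (F3), $\|(R_rl)'\|_\infty\le C(1+1/r)$, which is $\pi$-integrable. The function $v$ is monotone and bounded with Lipschitz derivative, so $v'(x)\to0$ as $x\to\infty$. Lemma~\ref{lem:bands}(a) and Fatou's lemma give $\limsup_{x\to\infty}Y(x)<0$. Hence
\[
x_0=\min\{x\ge0:Y(x)\le0\},\qquad x_1=\sup\{x\ge0:Y(x)\ge0\},
\]
with $\sup\emptyset=0$, satisfy $x_0\le x_1<\infty$. By Theorem~\ref{thm:ver}, $l=0$ a.e.\ on $(0,x_0)$ and $l=L$ a.e.\ on $(x_1,\infty)$. We have to show that $x_0=x_1$.

Suppose that $x_0<x_1$. Then $Y(x_0)\le0=Y(x_1)$. Convexity of $\phi$ makes $\rho$ nonincreasing. So \eqref{eq:mix} and Lemma~\ref{lem:bands}(b) give $H(x_0+y)<H(x_1+y)$ for all $y>0$. With $\gamma=(L-\mu)/a>0$, equation \eqref{eq:Y} becomes
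\[
a(Y'-\gamma Y)=H-(L-l)Y.
\]
By \eqref{eq:bang}, the term $(L-l)Y$ is nonnegative a.e., and it vanishes a.e.\ on $(x_1,\infty)$. Since $Y$ is bounded, integration against $e^{-\gamma y}$ yields
\[
0\le-aY(x_0)\le\int_0^\infty e^{-\gamma y}H(x_0+y)\,dy<\int_0^\infty e^{-\gamma y}H(x_1+y)\,dy=-aY(x_1)=0.
\]
This contradiction completes the proof.
\end{proof}

\subsection{The case of state-dependent coefficients}
Lemmas~\ref{lem:G} and~\ref{lem:bands} use translation invariance. Without it, the order of the two discount rates in \eqref{eq:exp} matters.

\begin{theorem}\label{thm:state}
Let the preferences be given by \eqref{eq:exp}.
\begin{itemize}
\item[(a)] If $\beta\ge\delta$ and $\mu'\le\delta$ a.e., there is exactly one equilibrium in $\Theta_0$, and it is a threshold control.
\item[(b)] If $0<\beta<\delta$, then for every constant drift $\mu<L$ there are a volatility $\sigma(\cdot)$ and a weight $\kappa>0$ with at least three threshold equilibria.
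\end{itemize}
\end{theorem}

\begin{proof}
We first compute $G'$ at a zero of $G$. For $r>0$ let $f_r$ solve $af''+\mu f'=rf$ with $f_r(0)=0$ and $f_r'(0)=1$. Let $g_r(x)=\E_xe^{-r\tau}$ under the constant control $L$, so that $ag_r''+(\mu-L)g_r'=rg_r$. We have $f_r'>0$ and $g_r'<0$. Put
\[
A_r=-\frac{rg_r}{g_r'},\qquad B_r=\frac{rf_r}{f_r'},\qquad S_r=A_r+B_r.
\]
These functions satisfy the Riccati equations
\begin{equation}\label{eq:ric}
A_r'=-r+\frac{A_r(A_r+\mu-L)}{a},\qquad B_r'=r-\frac{B_r(B_r-\mu)}{a},\quad B_r(0)=0.
\end{equation}
Write $m_0$ and $m_L$ for $m_l$ with the constant controls $0$ and $L$.

Under $l_b$, the function $u$ is a multiple of $f_\delta$ on $[0,b]$, and $L/\delta-u$ is a multiple of $g_\delta$ on $[b,\infty)$. Hence $\delta u=B_\delta u'$ and $L-\delta u=A_\delta u'$ at $b$. Likewise, $w(x)=\E_xe^{-\beta\tau}$ satisfies $\beta w=-A_\beta w'$ at $b$, and the Wronskian identity $m_0(wf_\beta'-w'f_\beta)=1$ on $[0,b]$. It follows that
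\[
G=p+q-1,\qquad p=\frac{L}{S_\delta},\qquad q=\frac{\kappa\beta}{m_0f_\beta'S_\beta}.
\]
From \eqref{eq:ric} we get $aS_r'/S_r=A_r-B_r+\mu-LA_r/S_r$. Also $a(\log(m_0f_r'))'=B_r$. Therefore
\[
-aG'=p\,(A_\delta-B_\delta+\mu-pA_\delta)+q\,(A_\beta+\mu-LA_\beta/S_\beta).
\]
At a zero of $G$ we have $q=1-p=1-L/S_\delta$. Using $pB_\delta=L-pA_\delta$, we find there
\begin{equation}\label{eq:Gprime}
-aG'=(A_\delta+\mu-L)+q\Big[A_\beta\Big(1-\frac{L}{S_\beta}\Big)-A_\delta\Big(1-\frac{L}{S_\delta}\Big)\Big].
\end{equation}

(a) Condition $(C_\delta)$ holds. By Lemma~\ref{lem:cross}(ii) and Theorem~\ref{thm:ver}, every equilibrium in $\Theta_0$ is a threshold control. By Theorem~\ref{thm:exist}, it suffices to show that $G'<0$ at every zero of $G$.

The first term in \eqref{eq:Gprime} equals $-ag_\delta''/g_\delta'$. It is positive by a familiar convexity argument, cf.\ \citet{SLG} and \citet{Al}. Indeed,
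\[
(m_L\,ag_\delta'')'=m_L(\delta-\mu')g_\delta'\le0\quad\text{a.e.}
\]
If $g_\delta''(x)\le0$ at some $x$, then $g_\delta$ would be concave and strictly decreasing on $[x,\infty)$, contradicting $g_\delta>0$.

By comparison in \eqref{eq:ric}, $B_r(x)$ is nondecreasing in $r$, and strictly increasing if $x>0$. For $y>x$ we have $g_r(y)/g_r(x)=\E_ye^{-rT_x}$, where $T_x$ is the hitting time of $x$. By Jensen's inequality, $r^{-1}\log(g_r(y)/g_r(x))$ is nondecreasing in $r$. Dividing by $y-x$ and letting $y\downarrow x$ shows that $-1/A_r$, and hence $A_r$, is nondecreasing in $r$. Since $1-L/S_\delta=q\ge0$, the bracket in \eqref{eq:Gprime} is nonnegative. This proves (a).

(b) Let $\bar B_r$ be the function $B_r$ for $a\equiv1$. Then $\bar B_\delta(x)\to\delta/\theta_+(\delta)=\mu+\theta_+(\delta)$ as $x\to\infty$. So we can fix $b>0$ with $\bar B_\delta(b)>\mu$. As noted above, $\bar B_\beta(b)<\bar B_\delta(b)$.

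For small $\varepsilon>0$ let $a=1$ on $(-\infty,b-\varepsilon]$, let $a=\sqrt\varepsilon$ on $[b,\infty)$, and let $a$ be affine in between. Since $\int_{b-\varepsilon}^b1/a\le\sqrt\varepsilon$, equation \eqref{eq:ric} gives $B_r(b)\to\bar B_r(b)$ as $\varepsilon\to0$. The number $A_r(b)$ is the positive root of $A(A+\mu-L)=r\sqrt\varepsilon$, so it tends to $L-\mu$. Hence
\[
1-p(b)\to q_0:=1-\frac{L}{L-\mu+\bar B_\delta(b)}>0.
\]
For small $\varepsilon$ we can thus choose $\kappa>0$ such that $G(b)=0$. The right-hand side of \eqref{eq:Gprime} at $b$ then tends to
\[
q_0L(L-\mu)\Big[\frac{1}{L-\mu+\bar B_\delta(b)}-\frac{1}{L-\mu+\bar B_\beta(b)}\Big]<0.
\]
So $G(b)=0<G'(b)$ for small $\varepsilon$. As $G<0$ on $(M,\infty)$, there is another zero above $b$. Further, either $G(0)\le0$ or there is a zero in $(0,b)$. Condition $(C_0)$ holds, so Theorem~\ref{thm:exist} gives three threshold equilibria.
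\end{proof}

\subsection{Concerning time-dependent controls}
On an infinite horizon no terminal condition forces an equilibrium to be stationary. For the model of \citet{ST} we can exclude time-dependent equilibria in an explicit range of parameters.

\begin{theorem}\label{thm:time}
Let $\mu$ and $\sigma$ be constant and assume \eqref{eq:exp} with $\beta>0$. Put $n=n(\beta)$ and $c=\theta_+(\beta)$. Let $\omega$ be the least positive number with $a\omega^2-\mu\omega\ge\delta$ and $2a\omega^2-L\omega\ge\delta$. If
\begin{equation}\label{eq:small}
2\omega L\,|\beta-\delta|<a\delta\,n(n+c),
\end{equation}
then for every $\kappa\ge0$ the control $l_{b^*}$ is the only equilibrium in $\Theta$.
\end{theorem}

\begin{proof}
Write $\hat l=l_{b^*}$, and let $\hat V=\hat u+\hat v$ be its reward.

\emph{Step 1: we show that $-\hat V''\ge n\hat v'$.} Put $Q=\hat V''+n\hat v'$. On $(b^*,\infty)$ we have $\hat u''\le0$ and $\hat v''=-n\hat v'$, so $Q\le0$. Let $b^*>0$. Since $\hat V'(b^*)=1$, the differential equations for $\hat u$ and $\hat v$ show that $Q$ is continuous at $b^*$. On $(0,b^*)$ they give
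\[
aQ'+\mu Q=\delta\hat u'+\beta\big(\hat v'-n(\kappa-\hat v)\big).
\]
Here $\hat u'\ge0$ by (F3). The drift is at least $\mu-L$, so $\E_{x+y}e^{-\beta T_x}\le e^{-ny}$ for $y\ge0$. As $\kappa-\hat v(x)=\kappa\E_xe^{-\beta\tau}$, this implies $\hat v'\ge n(\kappa-\hat v)$. Thus $e^{\mu x/a}Q$ is nondecreasing on $(0,b^*)$, and $Q\le0$ there as well.

\emph{Step 2: the equations of an equilibrium.} Let $l\in\Theta$ be an equilibrium. Write $V=J(\cdot,\cdot,l)=u+v$ with
\[
u(t,x)=\E_{t,x}\int_t^\tau e^{-\delta(s-t)}l(s,X_s)\,ds,\qquad v(t,x)=\E_{t,x}\int_t^\tau\kappa\beta e^{-\beta(s-t)}ds.
\]
By linear parabolic theory \citep[Chapter~IV, \S\S9--10]{LSU} and (F1), these functions vanish at $x=0$ and solve
\[
u_t+au_{xx}+(\mu-l)u_x-\delta u+l=0,\qquad v_t+av_{xx}+(\mu-l)v_x-\beta v+\kappa\beta=0.
\]
For each $p<\infty$, their $W^{1,2}_p$ norms on unit squares in $[0,\infty)^2$ are uniformly bounded. In particular, $u_x$ and $v_x$ are bounded and continuous. It\^o's formula gives
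\[
J(t,x,l^\varepsilon)-V(t,x)=\E^{l'}_{t,x}\int_t^{(t+\varepsilon)\wedge\tau}(l'-l)\big[e^{-\delta(s-t)}(1-u_x)-e^{-\beta(s-t)}v_x\big](s,X_s)\,ds.
\]
The bracket is $1-V_x+O(\varepsilon)$. With $l'=L1_{\{V_x<1\}}$ we obtain \eqref{eq:zero} for $z=(l'-l)(1-V_x)$. As before, $z=0$ a.e. So $l$ obeys \eqref{eq:bang} with $V_x$ in place of $V'$, and
\begin{equation}\label{eq:hjb}
V_t+aV_{xx}+\mu V_x+L(1-V_x)^+-\delta V=(\beta-\delta)v-\kappa\beta.
\end{equation}
The same equation holds for $(\hat V,\hat v)$. Put $D=V-\hat V$, $Z=v-\hat v$ and $\eta=\|D_x\|_\infty<\infty$.

\emph{Step 3: a bound for $Z$.} Subtracting the equations for $v$ and $\hat v$ gives
\[
Z(t,x)=\E^l_{t,x}\int_t^\tau e^{-\beta(s-t)}\big((\hat l-l)\hat v'\big)(s,X_s)\,ds.
\]
Up to a null set, $\hat l>l$ forces $\hat V'\le1\le V_x$. Hence $(\hat l-l)\hat v'\le z$, where now $z=L\hat v'1_{\{1-\eta\le\hat V'\le1\}}$. By Step~1, $\int_0^\infty z\le L\eta/n$. The function
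\[
\Gamma(x)=\frac{1}{a(n+c)}\int_0^\infty\min\{e^{c(x-y)},e^{-n(x-y)}\}\,z(y)\,dy
\]
lies in $W^{2,\infty}$. Direct differentiation gives $a\Gamma''+(\mu-\ell)\Gamma'-\beta\Gamma\le-z$ for every $\ell\in[0,L]$. This is a comparison with bang-bang drifts in the spirit of \citet{QZ}. By It\^o's formula, $Z\le\Gamma$. The same argument with the set $\{1\le\hat V'\le1+\eta\}$ bounds $-Z$. Therefore
\begin{equation}\label{eq:Z}
\|Z\|_\infty\le\frac{L\eta}{a\,n(n+c)}.
\end{equation}

\emph{Step 4: a bound for $\eta$.} We use the coupling method for gradient estimates, cf.\ \citet{Cr}. There is $\tilde l\in\Theta$ with $L(1-V_x)^+-L(1-\hat V')^+=-\tilde lD_x$. By \eqref{eq:hjb},
\[
D_t+aD_{xx}+(\mu-\tilde l)D_x-\delta D=(\beta-\delta)Z.
\]
Let $X$ and $X'$ be independent surplus processes under $\tilde l$, started at time $t$ from $x<y$ and stopped at zero. Let $\zeta$ be their first meeting time. Since $D$ and $Z$ vanish at zero, It\^o's formula up to $\zeta$ gives
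\[
|D(t,y)-D(t,x)|\le2|\beta-\delta|\,\|Z\|_\infty\,\frac{1-\E e^{-\delta(\zeta-t)}}{\delta}.
\]
Before $X$ is ruined, $X'-X$ has quadratic variation rate $4a$ and drift at most $L$. Afterwards it has rate $2a$ and drift at most $\mu$. By the choice of $\omega$, the process $\exp(-\delta(s-t)-\omega(X'_s-X_s))$ is a bounded submartingale up to $\zeta$. So $\E e^{-\delta(\zeta-t)}\ge e^{-\omega(y-x)}$, and
\[
\eta\le\frac{2\omega|\beta-\delta|}{\delta}\,\|Z\|_\infty.
\]
Together with \eqref{eq:Z} and \eqref{eq:small}, this forces $\eta=0$. Thus $V_x=\hat V'$. By Step~2 and Lemma~\ref{lem:cross}, $l=\hat l$ a.e.
\end{proof}

\subsection{Parameter areas}
With the other parameters fixed, condition \eqref{eq:small} holds if $\beta$ is close to $\delta$, and also if $L$ is small. If $L<\mu$, then $an^2\ge\max\{\beta,(\mu-L)^2/a\}$. So \eqref{eq:small} holds for all $\beta>0$ at once if, in addition, $2\omega L<\min\{\delta,(\mu-L)^2/a\}$. Table~\ref{tab} collects the results for the preferences \eqref{eq:exp}. In each of its rows a threshold equilibrium exists for every $\kappa\ge0$.

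\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Coefficients & Parameters & Equilibrium\\
\midrule
constant & all $\beta\ge0$ & unique in $\Theta_0$\\
constant & $\beta>0$ and \eqref{eq:small} & unique in $\Theta$\\
state-dependent & $\mu'\le\delta\le\beta$ & unique in $\Theta_0$\\
state-dependent & $\mu'\le\beta$ and $0<\beta<\delta$ & not unique in general\\
\bottomrule
\end{tabular}
\caption{Uniqueness for two exponential discount rates.}\label{tab}
\end{table}

\section{Concerning non-convex penalties}
Part (a) below and Theorem~\ref{thm:exist} show that a penalty admits a threshold equilibrium for all constant $\mu\in\R$, $\sigma>0$ and $L>0$ if and only if it is convex. The example in (a) has negative drift. Part (b) shows that the failure also occurs for positive drift, with a penalty that is essentially a finite-time ruin probability.

\begin{proposition}\label{prop:convex}
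Let $h$ be any discount function.
\begin{itemize}
\item[(a)] If the penalty $\phi$ is not convex, there are constants $\mu<0$, $\sigma>0$ and $L>0$ for which no threshold control is an equilibrium.
\item[(b)] Let $0<\mu<L$ and $\sigma>0$ be constant, and let $K>\sqrt{2\pi}\,\sigma$. For the penalty $\phi(t)=K\sqrt T\min\{1,(T+1-t)^+\}$ with $T$ large enough, no threshold control is an equilibrium.
\end{itemize}
\end{proposition}

\begin{proof}
If $l_b$ is an equilibrium, then by Theorem~\ref{thm:ver}
\begin{equation}\label{eq:unimodal}
V_b(x)-x\ \text{ is nondecreasing on }[0,b]\text{ and nonincreasing on }[b,\infty).
\end{equation}
Put $M_0=L\int_0^\infty h$, so that $0\le u\le M_0$.

(a) There are $0<t_1<t_2<t_3$ and a number $\mu$ with
\[
\frac{\phi(t_3)-\phi(t_2)}{t_3-t_2}<\mu<\frac{\phi(t_2)-\phi(t_1)}{t_2-t_1}\le0.
\]
Let $x_i=|\mu|t_i$. The surplus lies between the Brownian motions with drifts $\mu-L$ and $\mu$. So, as $\sigma,L\to0$, the ruin time from $x_i$ tends to $t_i$ in probability, uniformly in $b$. Hence
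\[
V_b(x_i)-x_i\to\phi(0)-\phi(t_i)+\mu t_i\qquad\text{uniformly in }b.
\]
The limit for $i=2$ is strictly smaller than those for $i=1$ and $i=3$. For small $\sigma$ and $L$, this contradicts \eqref{eq:unimodal} for every $b$.

(b) Suppose that equilibria $l_b$ with $b=b(T)$ exist along a sequence $T\to\infty$. Constants $C$ below do not depend on $T\ge1$. We first show that $b$ stays bounded.

Let $y=M_0+1$. If $b>y$, then \eqref{eq:unimodal} gives $v(b)-v(b-y)\ge1$. On the other hand, $\phi$ is nonincreasing, so the strong Markov property at $T_b$ gives
\[
v(b)-v(b-y)\le\phi(0)\,\Pb_{b-y}(\tau<T_b)\le K\sqrt T\,e^{-\mu(b-y)/a}.
\]
Thus $e^{\mu b/a}\le C\sqrt T$, which is also true if $b\le y$. With $m=m_{l_b}$,
\[
\E_b\tau=\int_0^b\frac{1}{m(x)}\int_x^\infty\frac{m(\xi)}{a}\,d\xi\,dx\le\frac a\mu\Big(\frac1\mu+\frac1{L-\mu}\Big)e^{\mu b/a}\le C\sqrt T.
\]
By \eqref{eq:unimodal} and Markov's inequality,
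\[
b\le V_b(b)\le M_0+K\sqrt T\,\Pb_b(\tau>T)\le C.
\]
So $b$ is bounded, and hence so is $\E_b\tau$.

Now start from $x_\xi=b+(L-\mu)T+\xi\sqrt T$ with $\xi\ge0$. The ruin time is the passage time to $b$ of a Brownian motion with drift $\mu-L$, plus a time of bounded mean. By the central limit theorem for this passage time, both $\Pb_{x_\xi}(\tau>T)$ and $\Pb_{x_\xi}(\tau>T+1)$ tend to $\Phi(\xi/\sigma)$, where $\Phi$ is the standard normal distribution function. Hence $V_b(x_\xi)/\sqrt T\to K\Phi(\xi/\sigma)$. By \eqref{eq:unimodal}, $K(\Phi(\xi/\sigma)-\frac12)\le\xi$ for all $\xi>0$. Letting $\xi\downarrow0$ gives $K\le\sqrt{2\pi}\,\sigma$, a contradiction.
\end{proof}

\section{Conclusion}
The threshold equilibrium of \citet{ST} does not depend on exponential preferences or constant coefficients. For a nonincreasing drift, it exists for every discount function once the penalty is convex, and convexity cannot be weakened if all constant coefficients are to be covered. In their model the threshold is, for all parameters, the only stationary equilibrium. With state-dependent coefficients and $\mu'\le\delta$ this remains true for $\beta\ge\delta$, while for $0<\beta<\delta$ several thresholds can be equilibria.

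Two uniqueness questions for constant coefficients remain open. We do not know whether time-dependent equilibria can exist when \eqref{eq:small} fails. Nor do we know whether complete monotonicity is needed in Theorem~\ref{thm:unique} when $L>\mu$.

\end{document}
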